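# Tight Bounds for Learning Parallel Portfolios of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel portfolio runs $n$ algorithms on one processor, each with a fixed share, until one of them finishes. Petrik and Zilberstein showed how to learn the shares from training instances, but their generalization and hardness theorems do not cover expected runtime. We give tight versions of both for this objective. When individual runtimes are at most 1, the number of instances needed to learn an $\epsilon$-optimal schedule with probability $1-\delta$ is

$$\Theta\!\left(\frac{\Lambda\,\big(n\ln\Lambda+\ln(1/\delta)\big)}{\epsilon^2}\right),\qquad \Lambda=1+\log_2\min\{n,\lceil1/\epsilon\rceil\}.$$

The best schedule on the training set does not attain this bound, but a simple correction of it does. We also give a polynomial-time 4-approximation of the optimal static schedule and show that every smaller constant ratio is NP-hard.

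**Keywords:** algorithm portfolios, sample complexity, approximation algorithms

## 1 Introduction

Solvers for hard problems such as satisfiability tend to be fast on different instances. Running several side by side can therefore beat each of them, even though they must divide the processor. This raises two questions: how many training instances are needed to choose the division, and how well can it be chosen in polynomial time?

Petrik and Zilberstein [12] formalized the problem for static schedules, in which the shares never change. For $n$ algorithms and $m$ instances, they find the optimal schedule in time $m^{O(n^2)}$. They prove NP-hardness using step-shaped utilities, and point out that the proof does not apply to runtime. Their generalization theorems (6.2 and 6.3) show that $O(n^4\epsilon^{-2}\ln(n/\epsilon))$ instances suffice at constant confidence, provided that the utility and its factors are bounded by constants. This also excludes runtime, which grows without bound as a share tends to zero.

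Our main result, Theorem 5.7, determines the sample complexity for runtime up to a constant factor, in all three parameters. For fixed accuracy it is linear in $n$, and both logarithmic factors in it are necessary. Theorems 3.2 and 4.2 identify 4 as the best polynomial-time approximation ratio, unless P = NP. For the bounded utilities of [12], a short argument replaces $n^4\ln(n/\epsilon)$ by $n$.

Among related results, the closest are those of Sayag, Fine and Mansour [13], who independently studied the optimization, hardness and learning of static schedules. Their algorithm is also exponential in $n$, and exact optimization is known to be NP-hard; see the account in [15]. Bougeret et al. [3] treat a variant with discrete processors. Streeter, Golovin and Smith [14] proved an approximation threshold of 4 for *task-switching* schedules. Their algorithm varies the allocation over time, so it does not produce a static schedule. When every runtime is 1 or $\infty$, our problem is set cover with a concave cost, and ratio 4 follows from the greedy analysis of Cardinal and Dumeunier [5, Theorem 8]. We reach arbitrary runtimes by weighting the greedy rule with a linear program. Our hardness proof follows the approach of [5, 6, 9].

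On the statistical side, the general tool is the pseudo-dimension [1, 2, 10]. It bounds the estimation error uniformly over all schedules. Since the runtime of a portfolio ranges up to $n$, the standard bound is of order $n^3/\epsilon^2$ here. Proposition 5.8 shows that no uniform analysis can go below order $n^2$. We know of no earlier tight sample bound, or constant-factor approximation for general runtimes, for static schedules.

Section 2 fixes the notation. Section 3 presents the approximation algorithm and Section 4 the matching hardness result. Section 5 states the generalization bounds, whose longer proofs are in Appendix A.

## 2 Framework

There are $n\ge2$ algorithms, and algorithm $j$ solves instance $x$ in finite time $\tau_j(x)>0$. We write $|z|=\sum_jz_j$, and use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The expectation of $f$ under a distribution $Q$ is $Qf$. The instance distribution is $P$, and $P_m$ is the empirical distribution of the training instances $x_1,\dots,x_m$.

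**Definition 2.1.** For a nonzero vector $z\ge0$, let
$$\ell_z(x)=\min_j\frac{\tau_j(x)}{z_j}.$$
A *schedule* is a vector $s\ge0$ with $|s|=1$. Its runtime on $x$ is $\ell_s(x)$. The optimal mean runtime is $T^*(Q)=\min_sQ\ell_s$.

Thus $-\ell_s(x)$ is the utility that [12] uses for decision algorithms. Note that $\ell_z$ is nonincreasing in $z$ and that $\ell_{z/|z|}=|z|\ell_z$.

A *classification* partitions the training set into parts $I_1,\dots,I_n$. Put $a_{ij}=\tau_j(x_i)/m$ and $a_j(J)=\sum_{i\in J}a_{ij}$. The *load* of algorithm $j$ is $d_j=a_j(I_j)$. The following reformulation comes from [12, Section 3].

**Lemma 2.2.** *$T^*(P_m)$ is the minimum of $\big(\sum_j\sqrt{d_j}\big)^2$ over all classifications.*

*Proof.* For fixed $s$, the value $P_m\ell_s$ is the minimum of $\sum_jd_j/s_j$ over classifications. For fixed loads, the Cauchy–Schwarz inequality gives
$$\sum_j\frac{d_j}{s_j}\ge\Big(\sum_j\sqrt{d_j}\Big)^2,\tag{1}$$
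with equality exactly when $s_j$ is proportional to $\sqrt{d_j}$. □

## 3 The Weighted Classification Algorithm

In this section the runtimes are arbitrary positive rationals. The algorithm first computes a weight for each instance and then builds a classification greedily.

Let $B=1+1/(2m)$, and let $r$ range over the multiples of $1/(2mn)$ in $(0,1]$. The weights come from a linear program of facility-location type:

$$\begin{array}{lll}
\text{minimize}&\sum_{i,j,r}W_{ijr}\,a_{ij}/r\\
\text{subject to}&\sum_{j,r}W_{ijr}=1&\text{for all }i,\\
&0\le W_{ijr}\le y_{jr}&\text{for all }i,j,r,\\
&\sum_{j,r}r\,y_{jr}\le B.
\end{array}\tag{2}$$

Its value $L$ is at most $T^*(P_m)$. To see this, round each share of an optimal schedule up to a grid point $r_j$, which adds at most $1/(2m)$ in total. Set $y_{jr_j}=1$, and set $W_{ijr_j}=1$ for one algorithm $j$ that solves $x_i$ first under the optimal schedule. Set all other variables to zero.

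Fix an optimal solution of (2). Define the weights $c_i=\sum_{j,r}W_{ijr}a_{ij}/r>0$ and $c(J)=\sum_{i\in J}c_i$. For a set $R$ of instances and $h>0$, let
$$R_{jr}(h)=\{i\in R:W_{ijr}\ge h\}.$$
A *candidate* for $R$ is a pair $(j,J)$ in which $J$ is a nonempty set of the form $R_{jr}(h)$. Each pair $(j,r)$ yields at most $m$ candidates. Figure 1 shows the Weighted Classification Algorithm (WCA).

> Solve (2); $R\leftarrow\{1,\dots,m\}$; $I_j\leftarrow\emptyset$ for all $j$
> **while** $R\neq\emptyset$ **do**
> &emsp;Choose a candidate $(j,J)$ for $R$ that minimizes $a_j(J)/c(J)^2$
> &emsp;$I_j\leftarrow I_j\cup J$; $R\leftarrow R\setminus J$
> **end while**
> Find rationals $q_j$ with $\sqrt{d_j}\le q_j\le B\sqrt{d_j}$ and return $q/|q|$

Figure 1: WCA.

**Lemma 3.1.** *Every nonempty $R$ has a candidate with $\sqrt{a_j(J)}\le c(J)\sqrt{B/c(R)}$.*

*Proof.* Integrating over the level $h$ gives
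$$\sum_{j,r}\int_0^{y_{jr}}c(R_{jr}(h))\,dh=c(R)=\sum_{j,r}\int_0^{y_{jr}}\frac{a_j(R_{jr}(h))}{r}\,dh.$$
By the second equality and Cauchy–Schwarz,
$$\sum_{j,r}\int_0^{y_{jr}}\sqrt{a_j(R_{jr}(h))}\,dh\le\Big(\sum_{j,r}r\,y_{jr}\Big)^{1/2}\sqrt{c(R)}\le\sqrt{B\,c(R)}.$$
If no candidate satisfied the claim, the first equality would make the left side strictly larger than $\sqrt{B\,c(R)}$. □

**Theorem 3.2.** *WCA runs in deterministic polynomial time and returns a schedule $s$ with $P_m\ell_s\le4\,T^*(P_m)$.*

*Proof.* The program has polynomial size, there are $N\le m$ iterations, and each examines polynomially many candidates.

Let $(j_t,J_t)$ be chosen in iteration $t$, and let $w_t=\sqrt{c(R)}$ at its start. Then $w_1=\sqrt L$, and we put $w_{N+1}=0$. Subadditivity of the square root and Lemma 3.1 give
$$\frac1{\sqrt B}\sum_j\sqrt{d_j}\le\sum_{t=1}^N\frac{w_t^2-w_{t+1}^2}{w_t}=2w_1-\sum_{t=1}^N\frac{(w_t-w_{t+1})^2}{w_t}\le\Big(2-\frac1m\Big)\sqrt L.$$
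The last step uses $w_t\le w_1$ and $\sum_t(w_t-w_{t+1})^2\ge w_1^2/m$. Therefore
$$P_m\ell_s\le|q|\sum_j\frac{d_j}{q_j}\le B\Big(\sum_j\sqrt{d_j}\Big)^2\le B^2\Big(2-\frac1m\Big)^2L\le4L.\qquad\square$$

## 4 Complexity Analysis

We now show that the ratio of WCA is optimal. The reduction starts from a gap problem that originates in [8, 9]. We use the form in [7, Proposition 3.2].

**Proposition 4.1** ([7]). *Fix $M>1$ and $0<\theta<1/e$. Given an integer $k$ and a family of subsets of an $m$-element set, it is NP-hard to distinguish the following cases.*

1. *Some $k$ sets cover all elements.*
2. *For every $\beta\le M$, any $\beta k$ sets cover at most a fraction $1-e^{-\beta}+\theta$ of the elements.*

**Theorem 4.2.** *For every $\epsilon>0$, approximating $T^*(P_m)$ within a factor $4-\epsilon$ is NP-hard. This holds even when the runtimes take only two values, both polynomially bounded integers.*

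*Proof.* Choose $M$ with $e^{-M}\le\theta$, so that the bound in case 2 holds for all $\beta\ge0$. Create an instance for each element and an algorithm for each set. The runtime is 1 if the set contains the element and $4km$ otherwise.

In case 1, equal shares for the covering sets give $T^*(P_m)\le k$.

In case 2, consider any classification. If it assigns an element to a set not containing it, some load is at least $4k$, and $\sum_j\sqrt{d_j}\ge2\sqrt k$. Otherwise $d_j$ is the fraction of elements assigned to set $j$. For $h>0$, let $\beta k$ be the number of loads exceeding $h/k$. The other loads sum to at least $e^{-\beta}-\theta$, so
$$\sum_j\min\{d_j,h/k\}\ge\beta h+e^{-\beta}-\theta\ge\phi(h)-\theta.$$
Here $\phi(h)=\min_{\beta\ge0}(\beta h+e^{-\beta})$ equals $h(1+\ln(1/h))$ for $h\le1$, and equals 1 for $h\ge1$. The identity $\sqrt d=\frac{\sqrt k}4\int_0^\infty\min\{d,h/k\}h^{-3/2}dh$ now yields
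$$\sum_j\sqrt{d_j}\ge\frac{\sqrt k}4\int_0^\infty(\phi(h)-\theta)_+\,h^{-3/2}\,dh.$$
As $\theta\downarrow0$, the integral increases to $\int_0^\infty\phi(h)h^{-3/2}dh=8$. For a small enough constant $\theta$, Lemma 2.2 gives $T^*(P_m)>(4-\epsilon)k$. □

## 5 Theoretical Generalization Bounds

The training instances are now drawn independently from $P$. Below, $C$ denotes an absolute constant that may change between occurrences, and suprema are assumed measurable. We use two standard facts.

**Fact A** ([16, Theorems 2.6.7 and 2.14.1] combined with [4]). Suppose that the subgraphs of a function class have VC dimension at most $d$, and that all its members satisfy $|f|\le g\le M$ for a function $g$ and a number $M$. For $\xi\ge1$, with probability at least $1-e^{-\xi}$,
$$\sup_f|Pf-P_mf|\le C\left(\sqrt{\frac{(d+\xi)Pg^2}m}+\frac{M\xi}m\right).$$

**Fact B** ([11]). Suppose that a family of sets has VC dimension at most $d$, that $0<\alpha,\nu\le1/2$, and that $m\ge C(d\ln(1/\nu)+\ln(1/\delta))/(\alpha^2\nu)$. With probability at least $1-\delta$, every member $A$ satisfies
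$$|P(A)-P_m(A)|\le\alpha\big(\nu+P(A)+P_m(A)\big),$$
and hence $P(A)-P_m(A)\le4\alpha(P_m(A)+\nu)$.

**Lemma 5.1.** *Let each of $\mathcal C_1,\dots,\mathcal C_d$ be a chain of sets under inclusion. The intersections $A_1\cap\dots\cap A_d$ with $A_j\in\mathcal C_j$ have VC dimension at most $d$.*

*Proof.* Suppose that $d+1$ points are shattered. For each point, some chain has a set that omits it and contains the other $d$ points. Two of these sets lie in the same chain, but they are incomparable. □

In particular, the subgraphs $\{(x,t):t<\ell_z(x)\}=\bigcap_j\{t<\tau_j(x)/z_j\}$ have VC dimension at most $n$.

### 5.1 Bounded Utilities

In the setting of [12, Theorem 6.2], the utility is $U(s,x)=\max_j\rho_j(s_j)\eta_j(x)$ for some functions $\rho_j,\eta_j$. This case follows directly from the tools above.

**Proposition 5.2.** *If $|U|\le\widehat u$, $\epsilon\le\widehat u$ and $m\ge C\widehat u^2(n+\ln(1/\delta))/\epsilon^2$, then $\sup_s|PU(s,\cdot)-P_mU(s,\cdot)|\le\epsilon$ with probability at least $1-\delta$.*

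*Proof.* The complement of the subgraph of $U(s,\cdot)$ is the intersection over $j$ of the sets
$$\{\eta_j(x)<0\ \text{ or }\ \rho_j(s_j)\eta_j(x)\le t\}\quad\text{and}\quad\{\eta_j(x)\ge0\ \text{ or }\ \rho_j(s_j)\eta_j(x)\le t\}.$$
Each is monotone in the number $\rho_j(s_j)$. Apply Lemma 5.1 and Fact A with $d=2n$. □

### 5.2 Decision Problems

For the rest of the section, assume a common cutoff on the individual runtimes, scaled so that $\tau_j\le1$. Then $T^*(P)\le1$, while $\ell_s$ can be as large as $n$.

**Definition 5.3.** The *sample complexity* $m^*(n,\epsilon,\delta)$ is the least $m$ for which some learner has the following property. For every $P$, given the runtimes on $m$ training instances, it returns with probability at least $1-\delta$ a schedule with $P\ell_s\le T^*(P)+\epsilon$. We call such a schedule *$\epsilon$-optimal*. The learner may be randomized and computationally unbounded.

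For $0<\epsilon,\delta\le1/10$, put
$$H=\min\{n,\lceil1/\epsilon\rceil\},\qquad\Lambda=1+\log_2H,\qquad\Phi=\frac{\Lambda\,(n\ln\Lambda+\ln(1/\delta))}{\epsilon^2}.$$

Our learner protects a schedule against rare slow instances by mixing in a fixed schedule $v$, with a weight chosen from the data. Let $v=\frac12e_1+\frac1{2n}(1,\dots,1)$, where $e_1$ gives the whole processor to algorithm 1.

**Definition 5.4.** The *padding* $s^+$ of a schedule $s$ under a distribution $Q$ is obtained as follows.

1. If $Q\ell_s>1$, replace $s$ by $e_1$.
2. Choose $\lambda\in\{0,1/H,\dots,1\}$ minimizing $\lambda+Q\ell_{s+\lambda v}$. Put $z=s+\lambda v$ and $z'=z+v/H$.
3. Return $s^+=z/|z|$ if $H=n$, and $s^+=z'/|z'|$ otherwise.

The purpose of padding is the logarithmic bound on the second moment in the next lemma.

**Lemma 5.5.** *The vectors of Definition 5.4 satisfy:*

*(i) $Q\ell_z\le1$, $\;|z|\,Q\ell_z\le Q\ell_s$, and $|z'|\,Q\ell_{z'}\le Q\ell_s+1/H$;*

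*(ii) $Q(\ell_z-\ell_{z'})\le1/H$;*

*(iii) $Q\big(\min\{\ell_z,2H\}^2\big)\le8\Lambda$, and $\ell_{z'}\le\min\{\ell_z,2H\}$.*

*Proof.* Step 1 does not increase $Q\ell_s$ and makes it at most 1. Comparison with $\lambda=0$ gives $\lambda+Q\ell_z\le Q\ell_s\le1$. Hence $(1+\lambda)Q\ell_z\le Q\ell_s$. Together with $\ell_{z'}\le\ell_z$, this proves (i).

The minimum in step 2 is at most 1, so it is also the minimum over all nonnegative multiples of $1/H$. For every such multiple $\mu$,
$$Q(\ell_z-\ell_{z+\mu v})\le\mu.\tag{3}$$
This includes (ii).

Since $v_1\ge1/2$, we have $\ell_{z+\mu v}\le2/\mu$, and in particular $\ell_{z'}\le2H$. Given $0<t\le2H$, let $\mu$ be the least multiple of $1/H$ with $\mu\ge2/t$. Then $\mu\le4/t$ and $\ell_{z+\mu v}\le t$, so (3) gives $Q(\ell_z-t)_+\le4/t$. Therefore
$$Q\big(\min\{\ell_z,2H\}^2\big)\le2\int_0^{2H}Q(\ell_z-t)_+\,dt\le2\int_0^{2H}\min\{1,4/t\}\,dt=8+8\ln\frac H2\le8\Lambda.\qquad\square$$

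**Theorem 5.6.** *There is an absolute constant $C_0$ such that, if $m\ge C_0\Phi$, the following hold together with probability at least $1-\delta$.*

*(a) For every schedule $s$, its padding under $P_m$ satisfies $P\ell_{s^+}\le P_m\ell_s+4\epsilon$.*

*(b) $T^*(P_m)\le T^*(P)+2\epsilon$.*

Appendix A.1 contains the proof.

**Theorem 5.7.** *There is an absolute constant $\epsilon_0>0$ such that, for all $n\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/10$,*
$$m^*(n,\epsilon,\delta)=\Theta(\Phi).$$
*Moreover, for rational runtimes, a polynomial-time learner achieves $P\ell_s\le4T^*(P)+\epsilon$ with probability at least $1-\delta$ from $O(\Phi)$ instances.*

*Proof.* By Theorem 5.6, padding an empirically optimal schedule gives mean runtime at most $T^*(P)+6\epsilon$. Padding the output of WCA gives at most $4T^*(P)+12\epsilon$, and tries at most $n+1$ values of $\lambda$. Replacing $\epsilon$ by $\epsilon/12$ changes $\Phi$ by a bounded factor. The lower bound is proved in Appendix A.2. □

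For fixed $\epsilon$ and $\delta$, then, $O(n)$ instances suffice. The learner of [12], which returns the empirical optimum itself, can fail with quadratically many.

**Proposition 5.8.** *For large even $n$ there is a distribution $P$ with the following property. With $m=\lfloor n^2/128\rfloor$, the empirically optimal schedule has $P\ell_s\ge T^*(P)+1$ with probability tending to 1 as $n\to\infty$.*

Appendix A.3 contains the proof.

## 6 Conclusions

For static portfolios and expected runtime, we have determined the sample complexity up to a constant factor and the approximation threshold exactly. The two results combine because padding makes any schedule generalize, however it was computed.

The bounds concern the worst case. We have not optimized their constants or tested the methods on solver data. It remains to be seen whether an analogue of padding gives tight sample bounds for schedules that change over time.

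## Appendix A. Proofs of Theorems

### A.1 Proof of Theorem 5.6

*Proof.* We divide the possible vectors $z'$ into boxes, on each of which the runtime varies by at most a factor of 2. Fact A is then applied to each box. Throughout, $2\le H\le2/\epsilon$, $1\le|z|\le2$ and $|z'|\le3$.

STEP 1: COUNTING THE BOXES. Every $z'$ belongs to $Z=\{y:y\ge v/H,\ |y|\le3\}$. For $y\in Z$, define its *corner* $a$ by $a_j=2^{k_j}v_j/H$, where the integers $k_j\ge0$ satisfy $a_j\le y_j<2a_j$.

Since $v_j\ge1/(2n)$, we have $\frac1n\sum_j2^{k_j}\le6H$. Jensen's inequality gives $\sum_jk_j\le n(\Lambda+2)$. The number of corners is thus at most
$$\binom{n+\lfloor n(\Lambda+2)\rfloor}{n}\le\big(e(\Lambda+3)\big)^n.$$
Set $\xi=n\ln(e(\Lambda+3))+\ln(4/\delta)$. Then $\xi\ge n$ and
$$\frac\xi m\le\frac{C\epsilon^2}{C_0\Lambda}.\tag{4}$$

STEP 2: DEVIATION WITHIN A BOX. If $y$ has corner $a$, then $\ell_a/2\le\ell_y\le\ell_a\le2H$. Apply Fact A to these functions $\ell_y$, with $g=\ell_a$. Apply it also to the single function $\ell_a^2$, using $P\ell_a^4\le4H^2P\ell_a^2$ and the inequality of arithmetic and geometric means. By a union bound, with probability at least $1-\delta/2$, every $y\in Z$ and its corner satisfy
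$$P\ell_y-P_m\ell_y\le C\left(\sqrt{\frac{\xi P\ell_a^2}m}+\frac{H\xi}m\right),\qquad P\ell_a^2\le2P_m\ell_a^2+\frac{CH^2\xi}m.$$

Let $y=z'$ arise from padding any schedule under $P_m$. Lemma 5.5(iii) gives $P_m\ell_a^2\le4P_m\ell_{z'}^2\le32\Lambda$. For large $C_0$, inequality (4) first gives $P\ell_a^2\le65\Lambda$, and then
$$P\ell_{z'}\le P_m\ell_{z'}+\epsilon.\tag{5}$$
If $H<n$, then $1/H\le\epsilon$. Multiplying (5) by $|z'|$ and using Lemma 5.5(i) proves (a) in this case.

STEP 3: THE CASE $H=n$. Since $\ell_{z'}\le\ell_z\le n$,
$$\ell_z-\ell_{z'}=\int_0^n\mathbf 1\{\ell_{z'}\le t<\ell_z\}\,dt.$$
Each set in the integrand is a difference of two sets of the form $\bigcap_j\{\tau_j>b_j\}$. By Lemma 5.1 and Sauer's lemma, such differences have VC dimension $O(n)$.

Apply Fact B with $\alpha=\epsilon n/8\le1/4$, $\nu=n^{-2}$ and failure probability $\delta/4$. This needs $O((n\ln n+\ln(1/\delta))/\epsilon^2)$ instances, which is $O(\Phi)$ because $H=n$. Integrating over $t$ and using Lemma 5.5(ii),
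$$(P-P_m)(\ell_z-\ell_{z'})\le4\alpha\Big(\frac1n+n\nu\Big)=\epsilon.$$
With (5), this gives $P\ell_z\le P_m\ell_z+2\epsilon$. Multiplying by $|z|$ and using Lemma 5.5(i) proves (a).

STEP 4: THE EMPIRICAL OPTIMUM. Let $\bar s$ be the padding under $P$ of a schedule optimal for $P$. It does not depend on the sample. In both cases of Definition 5.4, Lemma 5.5 gives
$$P\ell_{\bar s}\le T^*(P)+\epsilon,\qquad\ell_{\bar s}\le6H,\qquad P\ell_{\bar s}^2\le72\Lambda.$$
For $H=n$ this uses $\ell_z\le n$. By Fact A for this one function and (4), we have $P_m\ell_{\bar s}\le P\ell_{\bar s}+\epsilon$ with probability at least $1-\delta/4$. This proves (b), and the failure probabilities sum to at most $\delta$. □

### A.2 Proof of the Lower Bound in Theorem 5.7

The construction uses two runtimes, $t<1$ (*fast*) and $1$ (*slow*), with at least one fast algorithm on every instance. We first give conditions under which the slow runs are of no use.

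**Lemma A.1.** *Let $Q$ be such a distribution and $s$ a schedule. Order the algorithms by nonincreasing share, breaking ties by index. Let $p_j$ be the probability that $j$ is the first fast algorithm in this order, and let $p(R)=\sum_{j\in R}p_j$. Suppose that*

*(a) every nonzero $p_j$ is at least $t\max_ip_i$, and*

*(b) $\sum_{j\in R}\sqrt{tp_j}\le\frac25\sqrt{p(R)}$ for every set $R$ of algorithms.*

*Then $Q\ell_s\ge t\big(\sum_j\sqrt{p_j}\big)^2$. Equality requires $s_j$ to be proportional to $\sqrt{p_j}$.*

*Proof.* Let $o$ be the first algorithm in the order. Then $Q\ell_s=\sum_jp_j\min\{t/s_j,1/s_o\}$. Let $R=\{j:p_j>0,\ 1/s_o<t/s_j\}$, and note that $o\notin R$. We have $Q\ell_s=\sum_jd_j/s_j$, where $d_o=tp_o+p(R)$, $d_j=0$ on $R$, and $d_j=tp_j$ elsewhere.

If $R$ is empty, (1) proves the claim. Otherwise (a) gives $p(R)\ge tp_o$, so by (b),
$$\sqrt{d_o}-\sqrt{tp_o}\ge(\sqrt2-1)\sqrt{p(R)}>\sum_{j\in R}\sqrt{tp_j}.$$
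Now (1) gives the claim with strict inequality. □

*Proof of the lower bound.* We divide the algorithms into blocks and hide a ranking in each block. A good schedule must nearly recover the rankings, while each instance carries little information about them.

STEP 1: THE DISTRIBUTIONS. Put
$$K=2+\Big\lfloor\frac{\log_2H}8\Big\rfloor,\qquad k=\lfloor n/K\rfloor,\qquad t=\frac1{256k},\qquad\gamma=\frac{2^{16}\epsilon}K.$$
We have $K16^{K-2}\le n$. This is clear for $K=2$, and for $K\ge3$ the left side is at most $256^{K-2}\le H$. Hence $k\ge16^{K-2}$, $t\le16^{-K}$ and $kK\ge n/2$. Also $4^K\le16(2/\epsilon)^{1/4}$, so $\gamma4^K\le1$ if $\epsilon_0$ is small enough.

Form $k$ blocks of $K$ algorithms, each indexed by $[K]=\{1,\dots,K\}$. An instance is a pair $(b,Y)$, where $b$ is a block and $Y\subseteq[K]$. Its fast algorithms are the members of block $b$ outside $Y$. As an exception, if $Y=[K]$, the whole block is fast. All other algorithms are slow. Under the reference distribution $P_0$, the block is uniform, and each index belongs to $Y$ independently with probability $1/16$.

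Let $\pi=(\pi_1,\dots,\pi_k)$ be permutations of $[K]$, and write $\pi_b[l]=\{\pi_b(1),\dots,\pi_b(l)\}$. Define $P_\pi$ by its density with respect to $P_0$:
$$f_\pi(b,Y)=1-\gamma\sum_{h=1}^{K-1}4^h\big(\mathbf 1\{\pi_b[h]\subseteq Y\}-16^{-h}\big).$$
It has mean 1 on each block, and $|f_\pi-1|\le\gamma4^K/3\le1/3$. Bounding a variance by the second moment gives
$$P_0(f_\pi-1)^2\le\gamma^2\sum_{h,l=1}^{K-1}4^{h+l}16^{-\max\{h,l\}}\le\tfrac53\gamma^2K.\tag{6}$$

Let $g_b(A)=P_\pi(A\subseteq Y\mid b)$. For $|A|=l$,
$$g_b(A)=16^{-l}-\gamma\sum_{h=1}^{K-1}4^h\big(16^{-|A\cup\pi_b[h]|}-16^{-l-h}\big).$$
Among sets of size $l$, the choice $A=\pi_b[l]$ minimizes every $|A\cup\pi_b[h]|$. For $1\le l<K$ and any other $A$ of size $l$, the term $h=l$ alone gives
$$g_b(A)-g_b(\pi_b[l])\ge\tfrac{15}{16}\gamma4^{-l}.\tag{7}$$

STEP 2: THE COST OF A WRONG RANKING. Fix a schedule $s$. Let $\sigma_b$ rank block $b$ by nonincreasing share, with ties broken by index. Among the $N=k(K-1)$ pairs $(b,l)$ with $1\le l<K$, let $D$ be the number with $\sigma_b[l]\ne\pi_b[l]$.

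Let $p_{bl}$ be the probability under $P_\pi$ that the block is $b$ and $\sigma_b(l)$ is its first fast algorithm. Under $P_0$, this probability lies between $15\cdot16^{-l}/k$ and $16\cdot16^{-l}/k$. Since $2/3\le f_\pi\le4/3$,
$$3\cdot4^{-l}\le\sqrt{kp_{bl}}\le5\cdot4^{-l}.\tag{8}$$

The ratio of any two $p_{bl}$ is thus at least $16^{-K}\ge t$, which is condition (a) of Lemma A.1. Within a block, (8) bounds any subsum of the $\sqrt{p_{bl}}$ by $\frac53\cdot\frac43<3$ times its first term. Cauchy–Schwarz across blocks then gives condition (b), with constant $3\sqrt{kt}=3/16$. Consequently
$$P_\pi\ell_s\ge t\Sigma^2=t\sum_{b,l}\frac{p_{bl}}{r_{bl}},\qquad\text{where }\ \Sigma=\sum_{b,l}\sqrt{p_{bl}},\quad r_{bl}=\frac{\sqrt{p_{bl}}}\Sigma.$$
By (8), $\Sigma\ge\frac34\sqrt k$ and
$$\frac1{r_{b,l+1}}-\frac1{r_{bl}}\ge\Sigma\sqrt k\,4^l\Big(\frac45-\frac13\Big)\ge\frac{k4^l}3.\tag{9}$$

Now consider the schedule that gives share $r_{bl}$ to algorithm $\pi_b(l)$ of block $b$. Define $p'_{bl}$ like $p_{bl}$, with $\pi$ in place of $\sigma$. This schedule shows that $T^*(P_\pi)\le t\sum_{b,l}p'_{bl}/r_{bl}$. We have
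$$kp_{bl}=g_b(\sigma_b[l-1])-g_b(\sigma_b[l])+\mathbf 1\{l=1\}\,g_b([K]),$$
and likewise for $p'$. Thus $k(p_{bl}-p'_{bl})=\Delta_{b,l-1}-\Delta_{bl}$, where $\Delta_{bl}=g_b(\sigma_b[l])-g_b(\pi_b[l])$ and $\Delta_{b0}=\Delta_{bK}=0$. Summation by parts, followed by (7) and (9), gives
$$P_\pi\ell_s-T^*(P_\pi)\ge\frac tk\sum_b\sum_{l=1}^{K-1}\Delta_{bl}\Big(\frac1{r_{b,l+1}}-\frac1{r_{bl}}\Big)\ge\frac{t\gamma D}4=\frac{64\,\epsilon D}{kK}.$$
An $\epsilon$-optimal schedule therefore has $D\le kK/64\le N/32$.

STEP 3: COUNTING RANKINGS. Fix $s$, and hence $\sigma$, together with the set of $D$ pairs at which the prefixes differ. The agreeing prefixes cut each ranking into segments, and $\pi$ can only permute each segment internally. A segment containing $h$ differing prefixes has $h+1$ elements, and so has $(h+1)!\le K^h$ orders. At most $K^D$ choices of $\pi$ remain.

The number of $\pi$ for which $s$ is $\epsilon$-optimal is therefore at most
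$$\sum_{D\le N/32}\binom NDK^D\le(32eK)^{N/32}\le K^{N/4},$$
using $32e\le2^7\le K^7$. There are $(K!)^k\ge K^{kK/2}$ choices in total. Each schedule is thus $\epsilon$-optimal for at most a fraction
$$\kappa=K^{-k(K+1)/4}\le2^{-3/4}<0.6$$
of the distributions $P_\pi$.

STEP 4: THE INFORMATION BOUND. We finish with a standard argument of Fano type. Take a learner as in Definition 5.3 and draw $\pi$ uniformly. Compare two experiments, in which the $m$ instances come from $P_\pi$ and from $P_0$. Let $q_1$ and $q_0$ be the respective probabilities that the output is $\epsilon$-optimal for $P_\pi$. Then $q_1\ge1-\delta\ge0.9$. In the second experiment the output is independent of $\pi$, so $q_0\le\kappa$.

Since $f_\pi\ge2/3$, we have $(f_\pi-1)\ln f_\pi\le\frac32(f_\pi-1)^2$. By (6), the sum of the two Kullback–Leibler divergences between the experiments is
$$m\,\mathbf E_\pi P_0\big[(f_\pi-1)\ln f_\pi\big]\le\tfrac52m\gamma^2K.$$
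By the data processing inequality, this sum is at least
$$(q_1-q_0)\ln\frac{q_1(1-q_0)}{q_0(1-q_1)}\ge0.3\ln\frac{0.36}{\kappa\delta}\ge0.15\ln\frac1{\kappa\delta},$$
where the last step uses $\kappa\delta\le0.06$. Substituting $\gamma$ and $\ln(1/\kappa)\ge\frac n8\ln K$ gives
$$m=\Omega\!\left(\frac{K\,(n\ln K+\ln(1/\delta))}{\epsilon^2}\right).$$
Finally, $K\ge\max\{2,\Lambda/8\}$, so $\ln\Lambda\le4\ln K$ and $m=\Omega(\Phi)$. □

### A.3 Proof of Proposition 5.8

*Proof.* Let $n=2k$ and $t=1/(16k)$. There are $2k$ instances, and only algorithm $j$ is fast on instance $j$. Each of the $k$ *rare* instances has probability $8/k^2$. The others share the remaining probability equally.

With $m=\lfloor k^2/32\rfloor$, the expected number of rare draws is at most $k/4$. By Chernoff bounds, with probability tending to 1, there are at most $k/2$ rare draws and every empirical frequency $p_j$ is at most $2/k$.

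On this event, Lemma A.1 applies to $P_m$ with the same $p_j$ for every schedule. Condition (a) holds because $1/m\ge2t/k$. Condition (b) holds by Cauchy–Schwarz, since $\sqrt{2kt}<2/5$. The schedule proportional to $\sqrt{p_j}$ attains the bound of the lemma, so it is the unique empirical optimum.

Since $\sum_j\sqrt{p_j}\ge1/\sqrt{\max_jp_j}$, its largest share is at most $\max_jp_j\le2/k$. On an unseen instance the only fast algorithm has share zero, so the runtime is at least $k/2$. At least $k/2$ rare instances are unseen, and they have total probability at least $4/k$. Hence $P\ell_s\ge2\ge T^*(P)+1$. □
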